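# How Much Does a Test of Identifiability Guarantee With Nonignorable Nonresponse Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an instrumental variable, a logistic model for nonignorable nonresponse is identified only through the shape of the respondents' distribution. Morikawa and Kim proposed to check this shape with the Hilbert–Schmidt independence criterion (HSIC) between the covariates and the least squares residual. We determine what a population HSIC of at least $\delta^2$ guarantees. We assume Gaussian kernels, covariate densities bounded above and below on a cube, and a bounded range for the outcome coefficient. For a bounded outcome, the largest number of observationally equivalent parameter values is of order $1/\delta$. The minimax size of a confidence set for the mean decays as a power of $n$ with exponent of order $\delta$, even among identified models with nonsingular information. The threshold for shrinking confidence sets is $\delta\asymp\log\log n/\log n$, although the statistic detects any $\delta\gg n^{-1/2}$. We obtain the corresponding orders for tails $\exp(-|y|^p)$ with $p>2$; for $p\le2$ there is no guarantee. A linear kernel on the residual reduces the number of equivalent values to $\{q+o(1)\}\log(1/\delta)/\log\log(1/\delta)$ for every $p>1$, where $q=p/(p-1)$. For that kernel, a smooth covariate density among nonrespondents, and $\delta=n^{-a}$ with $0<a<1/2$, the minimax size is $(\log n)^{-(1-2a)/(2aq)+o(1)}$.

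## 1. Introduction

When the probability of response depends on the study variable, even a parametric response model may be unidentifiable. A common remedy is a nonresponse instrument, that is, a covariate excluded from the response model (Wang et al., 2014). Exclusion is hard to justify, so it is attractive to obtain identification from features of the observed data that can be checked.

Several results of this kind are available when the outcome is also modeled. Miao et al. (2016) treated normal and normal mixture outcomes. Liu et al. (2022) and Beppu et al. (2022) used parametric models for the respondents, and the latter gave normal mixtures under which two response models are equivalent. Li et al. (2023) assumed that the respondents follow a regression with independent errors. They showed that the logistic response model is then identified exactly when the regression function is nonlinear in the covariates of that model.

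Morikawa and Kim (2021) left the respondents' distribution unspecified. They reduced identification to a property of its conditional cumulant-generating function, and proposed to test the null hypothesis of a linear regression with independent errors. Their statistic is the HSIC of Gretton et al. (2008), applied to residuals as in Sen and Sen (2014). Rejection is taken as evidence of identifiability, after which an efficient estimator is computed. Ai et al. (2020) attained the same efficiency bound by the generalized method of moments, assuming identification.

Inference near nonidentification has been studied in other settings. Rotnitzky et al. (2000) derived slow rates under singular information, and Yang and Wu (2026) obtained exact minimax risks when the order of degeneracy is given. Bücker (2026) considered nonresponse instruments of vanishing relevance. To our knowledge, no earlier result bounds the identified set, or the attainable accuracy, by the quantity that the identification test measures.

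In this paper we give such bounds and examples that match them. The covariates are continuous, the outcome coefficient has a bounded range, and the respondents' distribution is restricted only by a tail condition. For tails $\exp(-|y|^p)$ with $p>2$, the null hypothesis of Morikawa and Kim fails exactly when the identified set is finite. The resulting guarantee is weak, however. There are identified models whose HSIC is only logarithmically small in $n$, and over which no confidence set shrinks. Replacing the Gaussian kernel on the residual by a linear kernel gives an exponentially stronger guarantee. For a bounded outcome and a population statistic of at least $\delta^2$, the results are as follows.

| Kernel on the residual | Gaussian | Linear |
|---|---|---|
| Largest identified set | $\asymp 1/\delta$ | $\sim \log(1/\delta)/\log\log(1/\delta)$ |
| Exponent of $1/n$ in the minimax size | $\asymp\delta$ | $\sim \log\log(1/\delta)/\{2\log(1/\delta)\}$ |
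| Threshold for shrinking confidence sets | $\delta\asymp\log\log n/\log n$ | $\delta=n^{-1/2+o(1)}$ |

The last two entries for the linear kernel require a smooth covariate density among nonrespondents. The main tool is a rigidity lemma, which matches the complex zeros of the conditional moment-generating functions at different covariate values. Regularity conditions are listed in Appendix A, and the proofs are in Appendix B.

## 2. Basic setup

We observe $n$ independent copies of $(X,R,RY)$ with law $P$. Here $X\in[0,1]^d$, and $R=1$ if $Y$ is observed. The response model is

$$\pi(x,y;\phi)=\{1+\exp(\alpha+\beta^{\mathrm T}x+\gamma y)\}^{-1},\qquad \phi=(\alpha,\beta,\gamma),\quad |\gamma|\le G .$$

Let $g_j(x)\,dx=P(X\in dx,R=j)$ for $j=0,1$. Write $E_1$ for expectation given $R=1$, and put $M_x(z)=E_1(e^{zY}\mid x)$ and $\Gamma(\phi)=1-R/\pi(X,Y;\phi)$.

A value $\phi$ is compatible with $P$ if and only if $E\{\Gamma(\phi)\mid X\}=0$, that is,

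$$g_1(x)M_x(\gamma)/g_0(x)=\exp(-\alpha-\beta^{\mathrm T}x)\quad\text{a.e.}\tag{2.1}$$

The *identified set* $I(P)$ consists of those $\gamma\in[-G,G]$ for which (2.1) holds with some $(\alpha,\beta)$. Each such $\gamma$ determines a full-data law, whose mean is

$$\theta=E(RY)+\int g_0(x)\,(\log M_x)'(\gamma)\,dx .\tag{2.2}$$

This expression is strictly increasing in $\gamma$ unless $Y$ is a function of $X$ among respondents.

Let $\varepsilon$ be the population least squares residual of $Y$ on $(1,X)$ among respondents. Fix Gaussian kernels for $X$ and $\varepsilon$, and let the centered normal laws $\Lambda_1$ and $\Lambda_2$ be their spectral measures. Define

$$\Delta_H^2=\iint\big|E_1e^{is^{\mathrm T}X+it\varepsilon}-E_1e^{is^{\mathrm T}X}E_1e^{it\varepsilon}\big|^2\,d\Lambda_1(s)\,d\Lambda_2(t),$$

$$\Delta_L^2=\int\big|E_1\varepsilon e^{is^{\mathrm T}X}\big|^2\,d\Lambda_1(s).$$

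The first quantity is the population HSIC. It vanishes exactly when $\varepsilon$ is independent of $X$ among respondents. The second is the HSIC with a linear kernel on the residual, which is an integrated conditional moment criterion of Bierens (1982). It vanishes exactly when $E_1(Y\mid x)$ is affine. The sample versions of $\Delta_H$ and $\Delta_L$ have error $O_p(n^{-1/2})$, because they are built from sample means and least squares coefficients.

The tail condition (C2) is $E_1\{\exp(|Y|^p)\mid x\}\le B$ for some $p\in(1,\infty]$, where $p=\infty$ means $|Y|\le1$. We put

$$q=\frac p{p-1},\qquad \kappa=\frac p{p-2}\ \ (p>2),\qquad m_L(\delta)=\frac{q\log(1/\delta)}{\log\log(1/\delta)},$$

with $q=\kappa=1$ when $p=\infty$. Positive constants $c,C,\delta_0$ depend only on $d,p,B,G$ and the kernels, and may change from line to line.

## 3. Identification

For $j\in\{H,L\}$, let $N_j(\delta)$ be the supremum of the cardinality of $I(P)$ over laws that satisfy (C1), (C2) and $\Delta_j\ge\delta$.

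### 3.1. The HSIC test

**Theorem 3.1.** *Assume (C1) and (C2).*

*(i) Let $p>2$. For $0<\delta\le\delta_0$,*

$$c\,\delta^{-\kappa}\le N_H(\delta)\le C\delta^{-\kappa}.$$

*Every nonempty subset of $[-G,G]$ with at most $c\delta^{-\kappa}$ points is the identified set of such a law with $\Delta_H\ge\delta$. A nonempty identified set is finite if and only if $\Delta_H>0$.*

*(ii) Let $p\le2$. There is a law with $\Delta_H>0$ and $I(P)=[-G,G]$.*

Thus, for $p>2$, the test of Morikawa and Kim is a test of finiteness of the identified set. No smoothness in $x$ is required. Part (ii) is an elementary normal example, which shows that the range of $p$ in part (i) cannot be enlarged; see also Appendix C.

**Remark 3.1.** A discrete example explains the order $1/\delta$. Let $X$ take values in $\{0,1/m,\dots,1\}$, and let $mY$ given $X=x$ be binomial with parameters $mx$ and $1/2$ among respondents. Then $Y\in[0,1]$, the conditional variance is $x/(4m)$, and $\log M_x(z)$ is linear in $x$ for every $z$. So continuity of the covariate cannot be dropped. For a continuous covariate and heteroscedasticity of order $1/m$, our construction preserves this linearity at $m$ values of $z$.

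### 3.2. A linear kernel on the residual

**Theorem 3.2.** *Under (C1) and (C2) with any $p\in(1,\infty]$, $N_L(\delta)$ is finite for every $\delta>0$, and $N_L(\delta)/m_L(\delta)\to1$ as $\delta\to0$.*

With independent errors, a nonlinear regression leaves a single parameter value (Li et al., 2023). Theorem 3.2 gives the cost of dropping independence, including the leading constant. It covers normal tails, for which $q=2$.

## 4. Minimax Bound

One might hope that the difficulty disappears once point identification is assumed. Call $P$ *regular* if $I(P)$ is a single point $\gamma$ and $E(Y\mid x,R=0)=(\log M_x)'(\gamma)$ is not affine in $x$. The second requirement says that the efficient information for $\phi$ is nonsingular, since the optimal calibration function of Morikawa and Kim is proportional to $(1,x^{\mathrm T},E(Y\mid x,R=0))^{\mathrm T}$.

Let $\mathcal P_j(\delta)$ be the class of regular laws satisfying (C1)–(C3) and $\Delta_j\ge\delta$. Fix either $\gamma$ or $\theta$ as the target, and define

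$$\mathcal R_j(n,\delta)=\inf_{\hat C}\sup_{P\in\mathcal P_j(\delta)}E_P|\hat C| .$$

Here $|\cdot|$ is Lebesgue measure, and $\hat C$ ranges over confidence sets with coverage at least $0.95$ on $\mathcal P_j(\delta)$. The sets need not be intervals, so a finite ambiguity is not penalized.

**Theorem 4.1.** *The following hold for either target, all $n\ge1$ and $0<\delta\le\delta_0$.*

*(i) If $p>2$, then*

$$\mathcal R_H(n,\delta)\ge c\min\{1,\ \delta^{-\kappa/q}\,n^{-C\delta^\kappa}\}.$$

*If $p\le2$, then $\mathcal R_H(n,\delta)\ge c$.*

*(ii) For every $p>1$, there are integers $m=m_-(\delta)$, with $m_-(\delta)\sim m_L(\delta)$ as $\delta\to0$, such that*

$$\mathcal R_L(n,\delta)\ge c\min\{1,\ m^{1/q}n^{-1/(2m)}\}.$$

**Remark 4.1.** Theorem 4.1 does not conflict with root-$n$ efficiency at a fixed regular law. It shows that neither statistic can certify that the root-$n$ approximation has taken effect. A similar gap between pointwise and minimax rates occurs in finite mixtures (Heinrich and Kahn, 2018).

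## 5. Adaptive Confidence Sets

We now attain these bounds without knowing $\delta$. We invert the calibration equations of Chang and Kott (2008), in the manner of Stock and Wright (2000), and use indicators as calibration functions, as in Domínguez and Lobato (2004).

Let $P_n$ denote the sample average, and let $Q$ range over rectangles in $[0,1]^d$ with sides parallel to the axes. Let $\Phi$ be the compact set in Appendix A. With the constant $C_*$ of (B.10), put $c_n=20C_*n^{-1/2}$ and

$$\hat\Phi=\Big\{\phi\in\Phi:\ \sup_Q|P_n1_Q(X)\Gamma(\phi)|\le c_n\Big\}.$$

Let $\hat C_\gamma$ be the projection of $\hat\Phi$ on its last coordinate. Let $\hat C_\theta$ be the set of numbers within $c_n$ of $P_n\{RY/\pi(X,Y;\phi)\}$ for some $\phi\in\hat\Phi$.

**Theorem 5.1.** *Assume (C1) and (C2). With probability at least $0.95$, the sets $\hat C_\gamma$ and $\hat C_\theta$ contain all values of $\gamma$ and $\theta$ compatible with $P$. For all $n\ge1$ and $0<\delta\le\delta_0$, either set $\hat C$ satisfies the following.*

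*(i) If $p>2$ and $\Delta_H\ge\delta$, then*

$$E|\hat C|\le C\delta^{-\kappa/q}\,n^{-c\delta^\kappa}.$$

*(ii) If (C3) holds and $\Delta_L\ge\delta$, then*

$$E|\hat C|\le Cm^{1/q}n^{-1/(2m)},$$

*where the integers $m=m_+(\delta)$ do not depend on $P$ or $n$, and $m_+(\delta)\sim m_L(\delta)$ as $\delta\to0$.*

Combining Theorems 4.1 and 5.1 gives the thresholds.

**Corollary 5.1.** *The following hold for either target.*

*(i) Let $p>2$ and $\delta_n=(\log\log n/\log n)^{1/\kappa}$. Then $\mathcal R_H(n,C\delta_n)\to0$, whereas $\liminf_n\mathcal R_H(n,c\delta_n)>0$.*

*(ii) Let $p>1$. For $0<a<1/2$,*

$$\mathcal R_L(n,n^{-a})=(\log n)^{-(1-2a)/(2aq)+o(1)} .$$

*For $a>1/2$, $\liminf_n\mathcal R_L(n,n^{-a})>0$.*

**Remark 5.1.** For a bounded outcome, $n$ times the HSIC can be of order $n(\log\log n/\log n)^2$ on a class of regular laws over which no confidence set for the mean shrinks. Under the null hypothesis the corresponding sample statistic is $O_p(1)$. An overwhelming rejection is therefore compatible with an uninformative sample.

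## 6. Discussion

We have measured an identification test by the worst ambiguity that remains at a given value of its population statistic. The Gaussian kernel detects every departure from independence, including a conditional variance that is linear in $x$. Such a departure can carry almost no information about $\gamma$. A departure in the conditional mean is much harder to conceal. Since $\Delta_L$ can vanish when $\Delta_H$ does not, it seems advisable to report both statistics, together with a confidence set that is valid without identification.

The results for $\Delta_H$ are sharp up to constants, including the constant in the exponent, and we have not determined those constants. All bounds are worst-case bounds with fixed kernel bandwidths. The critical value $c_n$ is conservative, and a practical calibration remains to be developed.

## Appendix A. Regularity conditions

Fix $d\ge1$, $G>0$, $B\ge4$ and $p\in(1,\infty]$. Let $\|\psi\|$ be the largest supremum norm on $[0,1]^d$ of the partial derivatives of $\psi$ of orders $0,\dots,d+1$.

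**(C1)** $1/B\le g_0(x),g_1(x)\le B$ on $[0,1]^d$.

**(C2)** For all $x$, $E_1\{\exp(|Y|^p)\mid x\}\le B$ if $p<\infty$, and $|Y|\le1$ given $X=x$, $R=1$ if $p=\infty$.

**(C3)** $g_0\in C^{d+1}$ and $\|g_0\|\le B$.

By (C2) and Young's inequality, $M_x$ is entire and

$$|M_x(z)|\le B\exp(|z|^q).\tag{A.1}$$

Schwarz's lemma then gives $|M_x(z)-1|\le1/2$ for $|z|\le r_0:=1/(2Be+2)$. Also $M_x(\gamma)\ge1/M_x(-\gamma)$ for real $\gamma$. Hence every compatible $\phi$ lies in

$$\Phi=\Big\{\phi:\ |\gamma|\le G,\ \max_{x\in[0,1]^d}|\alpha+\beta^{\mathrm T}x|\le3\log B+G^q\Big\}.$$

## Appendix B. Proofs of the technical results

Lemmas B.1–B.3 give the upper bounds, and Lemma B.4 gives the examples. "Large" means larger than a constant of the kind specified in §2. We begin with a standard interpolation estimate.

**Lemma B.1.** *Let $F$ be entire with $|F(z)|\le K\exp(2|z|^q)$. Let $m\ge2$, $\rho>0$ and $w=m^{1/q-1}\rho^{1/m}$. Suppose that $|F|\le K\rho$ at $m$ points of $[-G,G]$ with mutual distances at least $w$. If $G\le r\le m^{1/q}/3$, then*

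$$|F(z)|\le3K(23r\,m^{-1/q})^m\qquad(|z|\le r).$$

*Proof.* Note that $mw\le2(m-1)w\le4G\le4r$. On $|z|\le r$, the Lagrange interpolant at the $m$ points is bounded by

$$K\rho\sum_{j=1}^m\frac{(2r/w)^{m-1}}{(j-1)!\,(m-j)!}=K\rho\frac{(4r/w)^{m-1}}{(m-1)!}\le K\rho\Big(\frac{4er}{mw}\Big)^m=K(4er\,m^{-1/q})^m .$$

Here we used $(m-1)!\ge(m/e)^{m-1}$. Hermite's integral formula on the circle of radius $m^{1/q}$ bounds the remainder by $\tfrac32Ke^{2m}(3r\,m^{-1/q})^m$. ∎

The next lemma is the main step. Its qualitative form is related to the classical fact that a bounded infinitely divisible law is degenerate. For entire-function methods in stability problems, see Linnik and Ostrovskii (1977) and Eremenko and Fryntov (2021).

We use the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $F$ is entire, $F(0)=1$ and $0<\eta\le1$, then

$$\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2er}|F(\zeta)|\tag{B.1}$$

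on $|z|\le r$, outside discs whose radii sum to at most $4\eta r$.

**Lemma B.2.** *Let $p>2$, and let $D$ be convex. Let $M_x$, $x\in D$, be moment-generating functions of laws satisfying (C2), and let $\varphi_x$ be the characteristic functions of the centered laws. Suppose that $S$ is large and that*

$$|M_{x_1}M_{x_2}-M_{x_3}M_{x_4}|\le\exp(-S^q)\quad\text{on }|z|\le S$$

*whenever $x_1+x_2=x_3+x_4$. Then, for all $x,x'\in D$ and real $t$,*

$$|\varphi_x(t)-\varphi_{x'}(t)|\le CS^{q-2}(1+t^4).$$

*Proof.* Put $f=M_x$ and $f^*=M_{x'}$. Zeros are counted with multiplicity. By (A.1) and Jensen's formula, $ff^*$ has at most $Cr^q$ zeros in $|z|\le4r$ for $r\ge r_0$. It has none in $|z|\le r_0$.

*Step 1: matching the zeros.* Let $r\ge r_0$ and $A=(S/r)^q$. We claim that every Lipschitz function $\psi$ on $\mathbb C$ that vanishes for $|z|\ge2r$ satisfies

$$\Big|\sum_{f(a)=0}\psi(a)-\sum_{f^*(a)=0}\psi(a)\Big|\le Cr^{q+1}e^{-cA}\operatorname{Lip}(\psi).\tag{B.2}$$

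For bounded $A$ this follows from the zero count. So assume that $A$ is large; in particular $4r\le S$.

Put $\lambda=\exp(-S^q/3)=\exp(-Ar^q/3)$. Apply (B.1) to $ff^*$ with radius $4r$ and $\eta=e^{-cA}$. Outside the exceptional discs, both $\log|f|$ and $\log|f^*|$ are at least $-C(5+cA)r^q$. This exceeds $\log\lambda$ if $c$ is small and $A$ is large.

The exceptional discs therefore cover the compact set $\{|z|\le4r:\min(|f|,|f^*|)\le\lambda\}$. Double their radii and take a finite subcover by open discs. Whenever two of their closures meet, replace them by one containing disc whose radius is the sum of the two radii. We obtain disjoint closed discs, of total radius at most $32\eta r\le r/2$, whose interiors cover this set.

Take one of these discs that meets $|z|\le2r$. It lies in $|z|\le3r$, and $|f|,|f^*|>\lambda$ on its boundary. Choose an integer $N\le Cr^q$ that exceeds the number of zeros of $ff^*$ in $|z|\le4r$. Put

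$$f_j=M_{x+j(x'-x)/N}\quad(0\le j\le N),\qquad u=f_1/f_0 .$$

The hypothesis gives $|f_0f_{j+1}-f_1f_j|\le\lambda^3$, so $|f_{j+1}-uf_j|\le\lambda^2$ on the boundary. Iterating, we find there

$$|f^*-u^Nf|\le N\lambda^2\max(1,|u|^N)\le N\lambda\max(|f^*|,|u^Nf|)<\max(|f^*|,|u^Nf|),$$

since $N\lambda<1$ for large $S$. Hence $u$ does not vanish on the boundary, and $f^*/(u^Nf)$ avoids $(-\infty,0]$. Taking winding numbers,

$$\operatorname{wind}(f^*)-\operatorname{wind}(f)=N\operatorname{wind}(u).$$

The left side is a difference of zero counts, and its absolute value is less than $N$. It must therefore be zero. We can thus pair the zeros of $f$ and $f^*$ within each such disc, at distances at most $64\eta r$. This proves (B.2).

*Step 2: comparing cumulants.* Since $q<2$, Hadamard's factorization gives, near the origin,

$$\log f(z)=f'(0)z-\sum_{k\ge2}\frac{s_kz^k}k,\qquad s_k=\sum_{f(a)=0}a^{-k}.$$

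Define $s_k^*$ from $f^*$ in the same way. Let $\chi(y)=\max(0,1-|\log_2y|)$. The functions $\chi(|z|/r)$, for $r=2^jr_0$ with $j\ge0$, sum to one on $|z|\ge r_0$. The function $z^{-k}\chi(|z|/r)$ has Lipschitz constant at most $C^kr^{-k-1}$. By (B.2),

$$|s_k-s_k^*|\le C^kS^{q-k}\sum_y y^{k-q}e^{-cy^q},$$

where $y=S/r$ runs through a geometric sequence. The terms with $y\le1$ sum to at most $C$, because $k-q\ge2-q>0$. Each term with $y>1$ is at most $y^{-1}(k/c)^k$. Consequently

$$|s_k-s_k^*|\le S^q(Ck/S)^k\qquad(k\ge2).\tag{B.3}$$

*Step 3: comparing characteristic functions.* Let $T=S^{1/4}$, $J=\lceil S^{1/2}\rceil$ and $H(z)=\sum_{k=2}^J(s_k-s_k^*)z^k/k$. Since $JT/S\to0$, (B.3) gives

$$|H(z)|\le CS^{q-2}|z|^2\qquad(|z|\le eT).$$

Let $f_c(z)=e^{-f'(0)z}f(z)$, and define $f_c^*$ similarly. The entire function $f_c^*-f_ce^H$ vanishes to order at least $J+1$ at zero. On $|z|=eT$ it is bounded by $\exp(CT^q+CS^{q-2}T^2)\le e^{J/2}$. By Schwarz's lemma it is at most $e^{-J/2}$ on $|z|\le T$.

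Characteristic functions are bounded by one. Treating $|H(it)|\le1$ and $|H(it)|>1$ separately, we get

$$|\varphi_x(t)-\varphi_{x'}(t)|\le e^{-J/2}+2|H(it)|\qquad(|t|\le T).$$

For $|t|>T$, the difference is at most $2\le2S^{q-2}t^4$. ∎

For $\rho>0$, let $\Phi_\rho$ be the set of $\phi\in\Phi$ with $\sup_Q|E\,1_Q(X)\Gamma(\phi)|\le\rho$. Let $I_\rho$ be its projection on the last coordinate, so that $I(P)\subset I_\rho$. We write $\eta_m$ for a bound of the form $(Cm^{-1/q})^m$.

**Lemma B.3.** *Assume (C1) and (C2), and let $m$ be large.*

*(a) Suppose that $I_\rho$ contains $m$ points with mutual distances at least $m^{1/q-1}\rho^{1/\{(d+1)m\}}$. Then $\Delta_L\le\eta_m$. If $p>2$, then also $\Delta_H\le Cm^{-1/\kappa}$.*

*(b) Suppose that (C3) holds and $I_\rho$ contains $m$ points with mutual distances at least $m^{1/q-1}\rho^{1/m}$. Then $\Delta_L\le\eta_m$.*

*Proof of (a).* Put $\rho'=\rho^{1/(d+1)}$. The points lie in $[-G,G]$, so $\rho'\le(4Gm^{-1/q})^m\le1/2$. Choose $h\in[\rho',2\rho']$ such that $1/h\ge2$ is an integer. Then $h\le\eta_m$.

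For $x\in D=[0,1-h]^d$, let $Q_x=x+[0,h]^d$ and $\bar g_j(x)=\int_{Q_x}g_j$. Let $\bar M_x$ and $\bar\mu_x$ be the moment-generating function and mean of $Y$ given $R=1$ and $X\in Q_x$. These laws satisfy (C2). Since $\rho\le h^{d+1}$ and $\bar g_0\ge h^d/B$, every $\phi\in\Phi_\rho$ satisfies

$$u_x(\gamma):=\bar g_1(x)\bar M_x(\gamma)/\bar g_0(x)=e^{-\alpha-\beta^{\mathrm T}x}+O(h).\tag{B.4}$$

If $x_1+x_2=x_3+x_4$, the function $F=u_{x_1}u_{x_2}-u_{x_3}u_{x_4}$ is therefore $O(\rho')$ at the $m$ points. Moreover,

$$F-F(0)\bar M_{x_3}\bar M_{x_4}=u_{x_1}(0)u_{x_2}(0)\,(\bar M_{x_1}\bar M_{x_2}-\bar M_{x_3}\bar M_{x_4}).$$

For $G\le r\le m^{1/q}/3$, Lemma B.1 now gives

$$|\bar M_{x_1}\bar M_{x_2}-\bar M_{x_3}\bar M_{x_4}|\le Ce^{2r^q}(23r\,m^{-1/q})^m\quad\text{on }|z|\le r.\tag{B.5}$$

Take $r=G$ and apply Cauchy's estimate at zero. This gives

$$|\bar\mu_{x_1}+\bar\mu_{x_2}-\bar\mu_{x_3}-\bar\mu_{x_4}|\le\eta_m .$$

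It follows, by the usual stability argument for Jensen's equation, that $\bar\mu$ is uniformly within $\eta_m$ of an affine function $\ell$ with bounded coefficients. Indeed, on an edge of $D$ through the origin, subtract the linear interpolant at the endpoints to obtain a bounded function $\nu$. Each point is the midpoint of an endpoint and another point of the edge, so $2\sup|\nu|\le\sup|\nu|+\eta_m$. The $d$ edges are then combined by $d-1$ uses of the last display with $x_3=0$.

Partition the cube into cells of side $h$. Let $\bar X$ be the lower corner of the cell containing $X$, and put $\bar\varepsilon=Y-\bar\mu_{\bar X}$. Then $Y-\ell(X)=\bar\varepsilon+O(\eta_m)$. Since $E_1(\bar\varepsilon\mid\bar X)=0$, we have

$$|E_1\bar\varepsilon\,\psi(X)|\le Ch\operatorname{Lip}(\psi).$$

The Gram matrix of $(1,X)$ among respondents is bounded below by (C1). Hence the least squares coefficients of $Y-\ell(X)$ are $O(\eta_m)$, and $|\varepsilon-\bar\varepsilon|\le\eta_m$. It follows that $|E_1\varepsilon e^{is^{\mathrm T}X}|\le\eta_m(1+|s|)$, so $\Delta_L\le\eta_m$.

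For $p>2$, take $r=S=m^{1/q}/(23e^4)$ in (B.5). The bound is at most $Ce^{-2m}\le\exp(-S^q)$, so Lemma B.2 applies to the family $\bar M_x$. Note that $S^{q-2}=Cm^{-1/\kappa}$. Conditioning on $\bar X$ bounds the covariance of $e^{is^{\mathrm T}\bar X}$ and $e^{it\bar\varepsilon}$ by $Cm^{-1/\kappa}(1+t^4)$. Replacing $(\bar X,\bar\varepsilon)$ by $(X,\varepsilon)$ adds at most $\eta_m(|s|+|t|)$. Integration gives $\Delta_H\le Cm^{-1/\kappa}$.

*Proof of (b).* Put $U_z(x)=g_1(x)M_x(z)/g_0(x)$ and $\langle\psi,U\rangle=\int\psi U\,dx$. By the fundamental theorem of calculus in each coordinate, a $C^d$ function is a mixture of rectangle indicators, with total absolute weight at most a constant times its $C^d$ norm. Apply this to $\psi e^{-\alpha-\beta^{\mathrm T}x}/g_0$. For $\phi\in\Phi_\rho$ we obtain

$$|\langle\psi,\ U_\gamma-e^{-\alpha-\beta^{\mathrm T}x}\rangle|\le C\rho\|\psi\|_{C^d}.\tag{B.6}$$

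Let $\chi(x)=\prod_jx_j(1-x_j)$. Let $V$ be a complex $C^{d+1}$ vector field with $V_j=0$ on the faces $x_j\in\{0,1\}$. Define

$$F_V(z)=\langle\operatorname{div}V,U_z\rangle\langle\chi,U_z\rangle-\sum_j\langle V_j,U_z\rangle\langle\partial_j\chi,U_z\rangle .$$

Integration by parts shows that this expression vanishes when $U_z$ is replaced by $e^{-\alpha-\beta^{\mathrm T}x}$. By (B.6) and Lemma B.1, $|F_V(z)|\le\eta_m\|V\|$ for $|z|\le G$.

On $|z|\le\min(r_0,G)$ we have $\operatorname{Re}\langle\chi,U_z\rangle\ge c$. So $b(z)=-\langle\nabla\chi,U_z\rangle/\langle\chi,U_z\rangle$ is bounded and holomorphic there, and

$$|\langle\operatorname{div}V+b(z)^{\mathrm T}V,\ U_z\rangle|\le\eta_m\|V\| .$$

Given $\psi\in C^{d+1}$, let $\psi_j$ be its average over the first $j$ coordinates, and let $W_j=\int_0^{x_j}(\psi_{j-1}-\psi_j)\,dx_j$. Then $W$ meets the boundary conditions, $\operatorname{div}W=\psi-\int\psi$, and $\|W\|\le C\|\psi\|$. For each $z$, take $V=e^{-b(z)^{\mathrm T}x}W$. With $a(z)=\int e^{-b(z)^{\mathrm T}x}U_z\,dx$, this gives

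$$|\langle\psi,\ e^{-b(z)^{\mathrm T}x}U_z-a(z)\rangle|\le\eta_m\|\psi\| .$$

Replacing $\psi$ by $\psi g_0e^{b(z)^{\mathrm T}x}$ yields

$$\Big|\int\psi\,\{g_1M_x(z)-a(z)g_0e^{b(z)^{\mathrm T}x}\}\,dx\Big|\le\eta_m\|\psi\| .\tag{B.7}$$

We have $a(0)\ge c$, so $\ell(x)=a'(0)/a(0)+b'(0)^{\mathrm T}x$ is real and has bounded coefficients. Apply Cauchy's estimate to the derivative at zero of the integral in (B.7). Then subtract the same integral at $z=0$ with $\psi\ell$ in place of $\psi$. The result is

$$|E_1\psi(X)\{Y-\ell(X)\}|\le\eta_m\|\psi\| .$$

The choices $\psi=1,x_1,\dots,x_d$ show that $\ell$ is within $\eta_m$ of the least squares fit. The choice $\psi=e^{is^{\mathrm T}x}$ then gives $|E_1\varepsilon e^{is^{\mathrm T}X}|\le\eta_m(1+|s|)^{d+1}$. ∎

We turn to the examples. They use the familiar device of moment matching, here for exponential moments. Let $m$ be a large even integer, and let $\gamma_1,\dots,\gamma_m\in[-G,G]$, with repetitions allowed. Put

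$$\tau=m^{-1/q}/8,\qquad T=4m\tau=m^{1/p}/2,\qquad \omega(z)=\prod_{j=1}^m(e^{\tau z}-e^{\tau\gamma_j}).$$

For $z\in[-G,G]$, we have $e^{\tau z}\in[1/2,2]$ and $|\omega(z)|\le\prod_j(2\tau|z-\gamma_j|)\le1$.

**Lemma B.4.** *Consider either case (H), in which $p>2$, or case (L), in which $p>1$ and all $\gamma_j\in[G/2,G]$. There is a function $0\le f(x,y)\le3$ with $\int f(x,y)\,dy=1+O(e^{-m})$ that has the following properties.*

*(a) The normalized laws $f(x,\cdot)$ satisfy (C2), even after a shift of size at most $1/4$.*

*(b) For $z\in[-G,G]$,*

$$\int e^{zy}f(x,y)\,dy=e^{a(z)+b(z)x_1}\{1+\omega(z)\xi(z,x)\},\qquad\|\xi(z,\cdot)\|\le e^{-m}.$$

*This integral and its $z$-derivative are real analytic in $x$.*

*(c) If $z\in[-G,G]$ and $\omega(z)\ne0$, then $\log\{1+\omega(z)\xi(z,\cdot)\}$ is not affine.*

*(d) If the respondents' density is proportional to $f$, then $\Delta_H\ge cm^{-1/\kappa}$ in case (H), and $\Delta_L\ge(cm^{-1/q})^m$ in case (L).*

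*Proof.* In both cases we take $f(x,y)=2\nu_x([y-\frac14,y+\frac14])$ for a finite signed measure $\nu_x$. This is the convolution of $\nu_x$ with the law of a uniform variable $U$ on $[-\frac14,\frac14]$.

*Case (H).* Put $\sigma^2=T^2/(96m)=m^{-1/\kappa}/384$ and $v=v(x)=\sigma^2(1+x_1)$. Let $\mathrm n_v$ be the $N(0,v)$ density. We move the tails of this density inward while preserving its exponential moments at the $\gamma_j$.

For $|y|>T$, put $k_y=y/\tau$, so that $|k_y|>4m$. Let $\sum_{j<m}\lambda_j(y)u^j$ be the Hermite interpolant of $u\mapsto u^{k_y}$ at the points $e^{\tau\gamma_j}$. A divided difference of this function of order $k\le m$ on $[1/2,2]$ equals $\binom{k_y}k\zeta^{k_y-k}$ for some $\zeta\in[1/2,2]$. Its absolute value is at most $(2e)^{|k_y|+m}$. For $k=m$ it is positive, since $m$ is even. Newton's formula therefore gives

$$\sum_j|\lambda_j(y)|\le m3^m(2e)^{|k_y|+m}\le e^{3|y|/\tau},\qquad e^{zy}-\sum_j\lambda_j(y)e^{j\tau z}=\omega(z)D(z,y),\tag{B.8}$$

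where $0<D(z,y)\le e^{3|y|/\tau}$ for $z\in[-G,G]$.

Let $\nu_x$ have density $\mathrm n_v$ on $[-T,T]$, together with atoms of mass $\int_{|y|>T}\lambda_j(y)\mathrm n_v(y)\,dy$ at $j\tau$, for $0\le j<m$. Since $3|y|/\tau=12m|y|/T$ and $y^2/(2v)\ge24m(y/T)^2$,

$$\int_{|y|>T}e^{3|y|/\tau}\mathrm n_v(y)\,dy\le\frac{Te^{-12m}}{6m\sqrt{2\pi v}}\le\min\{e^{-12m},\ \tau\,\mathrm n_v(T/4)\}.\tag{B.9}$$

The last step uses $T^2/v\le96m$. By (B.8), this also bounds the total absolute mass of the atoms. An interval of length $1/2$ that contains an atom also contains a subinterval of $[-T/4,T/4]$ of length $\tau$. By (B.9), its $\nu_x$-mass is nonnegative. Thus $0\le f\le3$, and the total mass is $1+O(e^{-12m})$.

For (a), the shifted support lies in $|y|\le T+1/2\le m^{1/p}$, which settles $p=\infty$. For $p<\infty$, the atoms contribute at most $e^{-11m}$ to the integral of $\exp(|y|^p)$. On the remaining part, $|Y|\le\max(1,2|W|)$, where $W\sim N(0,v)$ and $|W|\le T$. There

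$$|2W|^p\le4(2T)^{p-2}W^2\le W^2/(48v).$$

This part contributes at most $e+(1-1/24)^{-1/2}<3.8$, which proves (a).

By (B.8), the formula in (b) holds with $e^{a(z)+b(z)x_1}=E(e^{zU})e^{vz^2/2}$ and

$$\xi=-e^{-vz^2/2}\int_{|y|>T}D(z,y)\,\mathrm n_v(y)\,dy .$$

We have $|v^k\partial_v^k\mathrm n_v(y)|\le C_k(1+y^2/v)^k\mathrm n_v(y)$. The calculation in (B.9) then gives $\|\xi\|\le Cm^{d+1}e^{-12m}\le e^{-m}$. All the integrals involved are analytic in $v>0$. This proves (b).

If (c) failed, then $1+\omega(z)\xi=e^{a_0+b_0v}$ on an interval of $v$, and hence for all $v>0$. But $\xi=o(v)$ as $v\downarrow0$, which forces $a_0=b_0=0$. This contradicts $\xi<0$.

For (d), the respondents' law is within $Ce^{-12m}$ in total variation of the law of $(X^*,U+v(X^*)^{1/2}Z)$. Here $X^*$ is uniform on the cube, $Z$ is standard normal, and $X^*,U,Z$ are independent. By the Cauchy–Schwarz inequality, the least squares coefficients are $O(e^{-6m})$. The covariance in the definition of $\Delta_H$ is therefore

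$$-\tfrac12\sigma^2t^2\,E(e^{itU})\operatorname{cov}(e^{is^{\mathrm T}X^*},X_1^*)+O\{\sigma^4t^4+(1+|t|)e^{-6m}\}.$$

The first term has $L^2(\Lambda_1\times\Lambda_2)$ norm equal to a positive constant times $\sigma^2$. Since $\sigma^2=m^{-1/\kappa}/384$, it dominates for large $m$.

*Case (L).* Write $\omega(z)=\sum_{j=0}^ma_je^{j\tau z}$, so that $\sum|a_j|\le3^m$. Let $\nu_x$ consist of a unit mass at zero and further masses

$$e^{-14m}\{|a_j|+a_j\cos(2\pi x_1)\}\ge0\quad\text{at }j\tau,\quad 0\le j\le m.$$

These masses total at most $2e^{-12m}$, so (a) follows as before with $W=0$. Put $A(z)=1+e^{-14m}\sum|a_j|e^{j\tau z}$. Then (b) holds with $b=0$ and $\xi=e^{-14m}\cos(2\pi x_1)/A(z)$, and (c) follows by comparing $x_1=0,\frac12,1$.

The conditional mean is a constant plus

$$\frac{\zeta\cos(2\pi x_1)}{1+\omega(0)\xi(0,x)},\qquad\zeta=e^{-14m}\frac{\omega(0)}{A(0)}\Big\{\frac{\omega'(0)}{\omega(0)}-\frac{A'(0)}{A(0)}\Big\}.$$

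Here $|\omega(0)|\ge(\tau G/2)^m$, $\omega'(0)/\omega(0)\le-m/(2G)$ and $A'(0)\ge0$. Thus $|\zeta|\ge(cm^{-1/q})^m$. The cosine is orthogonal to affine functions on the cube, and the density of $X$ among respondents is $1+O(e^{-m})$. Therefore, uniformly in $s$,

$$E_1\varepsilon e^{is^{\mathrm T}X}=\zeta\Big\{\int\cos(2\pi x_1)e^{is^{\mathrm T}x}\,dx+O(e^{-m})\Big\}.$$

This gives (d). ∎

*Proof of Theorems 3.1 and 3.2.* Suppose that $I(P)$ contains $m$ points, with $m$ large. Lemma B.3(a) applies for sufficiently small $\rho$. It gives $\Delta_L\le(Cm^{-1/q})^m$, and $\Delta_H\le Cm^{-1/\kappa}$ if $p>2$.

Conversely, take $g_0=1/2$, and let the respondents' density be proportional to the function $f$ of Lemma B.4. Then (C1) and (C2) hold, and (b) and (c) give $I(P)=\{\gamma_1,\dots,\gamma_m\}$. Part (d) gives the matching lower bounds. For Theorem 3.2, note that the large solution of $(Km^{-1/q})^m=\delta$ is asymptotic to $m_L(\delta)$ for every fixed $K>0$.

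If $\Delta_H=0$, then $\log M_x(z)$ is affine in $x$ for all real $z$. Hence $I(P)$ is empty or equals $[-G,G]$.

For $p\le2$, take $g_0=g_1=1/2$ and

$$Y\mid(X=x,R=1)\sim N\{0,(1+x_1)/384\}.$$

Condition (C2) holds, also after a shift of size at most $1/4$, by the estimate used for Lemma B.4(a). The function $\log M_x(z)$ is affine in $x$, and $\varepsilon=Y$ is not independent of $X$. ∎

*Proof of Theorem 4.1.* Let $m$ be the largest even integer for which the bound in Lemma B.4(d) is at least $2\delta$. Then $m\asymp\delta^{-\kappa}$ in case (H), and $m\sim m_L(\delta)$ in case (L). Place all the $\gamma_j$ at $\gamma_*=G/2$, and put

$$w=\min\{G/2,\ m^{1/q}n^{-1/(2m)}\}.$$

For $\gamma\in[\gamma_*,\gamma_*+w]$ we have $|\omega(\gamma)|\le(2\tau w)^m\le n^{-1/2}$.

Fix a nonzero $C^\infty$ function $\chi$, compactly supported in the open cube, with $|\chi|\le1$. Let $0<\eta\le e^{-m}n^{-1/2}$. Define $P_\gamma$ by giving probability $1/2$ to each value of $R$, with respondents' density proportional to $f(x,y-\eta\chi(x))$ and with

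$$g_0(x)\propto\{1+\omega(\gamma)\xi(\gamma,x)\}e^{\eta\gamma\chi(x)} .$$

Conditions (C1)–(C3) hold. By continuity, the relevant $\Delta_j$ is at least $\delta$ if $\eta$ is small enough.

The function $\log\{g_1(x)M_x(z)/g_0(x)\}$ is affine in $x$ at $z=\gamma$. In general it equals a real analytic function of $x$ plus $\eta(z-\gamma)\chi(x)$. Since $\chi$ is not analytic, the function is not affine for $z\ne\gamma$, and its $z$-derivative is not affine either. So $P_\gamma$ is regular, with parameter $\gamma$.

The laws $P_\gamma$ differ only in $g_0$, which equals $1/2+O(e^{-m}n^{-1/2})$. The Kullback–Leibler divergence between the $n$-fold products of $P_\gamma$ and $P_{\gamma_*}$ is therefore at most $Ce^{-2m}$. By Pinsker's inequality, their total variation distance is at most $0.05$. Under $P_{\gamma_*}$, a valid confidence set for $\gamma$ thus contains each point of $[\gamma_*,\gamma_*+w]$ with probability at least $0.9$. Integrating over these points, as in Pratt (1961), gives $E|\hat C|\ge0.9w$.

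For the mean, (2.2) gives

$$\theta(P_\gamma)=E(RY)+\tfrac12\int(\log M_x)'(\gamma)\,dx+O(e^{-m}n^{-1/2}),$$

where $E(RY)$ and $M_x$ do not depend on $\gamma$. The second derivative of $\log M_x$ is the variance of an exponentially tilted law. That law has a bounded mean, and its density is bounded within distance one of the mean. Its variance is therefore at least $c$. Since $w\ge cn^{-1/2}$ and $m$ is large, the continuous function $\gamma\mapsto\theta(P_\gamma)$ covers an interval of length $cw$. The same integration applies.

For $p\le2$ in part (i), repeat the argument with the normal example in place of $f$, with $\xi=0$ and $w=G/2$, and with $m$ a large constant. ∎

*Proof of Theorem 5.1.* Let $Z_n$ be the supremum of $|(P_n-P)F|$ over the functions $F=1_Q(X)\Gamma(\phi)$ and $F=RY/\pi(X,Y;\phi)$, with $\phi\in\Phi$. These functions are formed by finitely many sums and products from VC-subgraph classes, so their uniform entropy integral is bounded. They have the envelope $1+CR(1+|Y|)e^{G|Y|}$, whose second moment is bounded by (C2). For such a class, the expected supremum is at most a constant times $n^{-1/2}$ times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorem 2.14.1). Thus

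$$EZ_n\le C_*n^{-1/2}.\tag{B.10}$$

By Markov's inequality, $Z_n\le c_n$ with probability at least $0.95$. This gives the coverage statement.

Put $\rho=c_n+Z_n$, so that $\hat\Phi\subset\Phi_\rho$. Let $k=d+1$ in part (i) and $k=1$ in part (ii). Choose the smallest large $m$ for which the relevant bound in Lemma B.3 is below $\delta$. Then $m\asymp\delta^{-\kappa}$ in part (i), and $m\sim m_L(\delta)$ in part (ii).

Put $w=m^{1/q-1}\rho^{1/(km)}$. By Lemma B.3, a maximal $w$-separated subset of $I_\rho$ has fewer than $m$ points. Hence $I_\rho$ is covered by $m$ intervals of length $2w$, and $|\hat C_\gamma|\le2mw$.

For the mean, first suppose that $mw\le1$. Then $\rho\le m^{-m/q}$, and so $\rho^{1/(d+1)}\le w$ for large $m$. Choose $h$ as in the proof of Lemma B.3(a), and sum over the cells of side $h$. By (B.4), every $\phi\in\Phi_\rho$ satisfies

$$E\{RY/\pi(X,Y;\phi)\}=E(RY)+\sum_x\bar g_0(x)(\log\bar M_x)'(\gamma)+O(w).$$

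The sum is a $C$-Lipschitz function of $\gamma$. Hence $\hat C_\theta$ is covered by $m$ intervals of length $Cw$. If $mw>1$, we use $|\hat C_\theta|\le C+2\rho$ instead. In both cases $|\hat C_\theta|\le Cmw+2\rho$.

Finally, (B.10) and Jensen's inequality give $E(mw+\rho)\le Cm^{1/q}n^{-1/(2km)}$. ∎

*Proof of Corollary 5.1.* For $\delta=K\delta_n$ and fixed $b>0$,

$$\delta^{-\kappa/q}n^{-b\delta^\kappa}=(\log n)^{1/q-bK^\kappa+o(1)} .$$

For $\delta=n^{-a}$ and $m\sim m_L(\delta)$,

$$m^{1/q}n^{-1/(2m)}=(\log n)^{1/q-1/(2aq)+o(1)} .$$

Substitute these expressions into Theorems 4.1 and 5.1. ∎

## Appendix C. Comparison with Morikawa and Kim's Proposition 3.1

In the arXiv version of their paper that uses the HSIC, Morikawa and Kim motivate the test through Proposition 3.1. Its proof concludes that, within a class of error structures, affine conditional cumulants of all orders force the error to be independent of the covariate.

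The error $v(x)^{1/2}Z$, with $v$ positive, affine and nonconstant and $Z$ standard normal, belongs to that class. It has affine cumulants and is not independent of $X$. The step of their proof that uses the third moment gives no information when that moment is zero.

Theorem 3.1(i) restores the intended conclusion under (C1) and (C2) with $p>2$. It needs no representation of the error, and it requires $\log M_x(\gamma)$ to be affine in $x$ only for infinitely many $\gamma$ in a bounded interval.
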